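# When is delay-free stability necessary for weighted homogeneous delay systems? Sharp dimension bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted homogeneous time delay system of positive degree is known to be asymptotically stable for all delays whenever its delay-free counterpart is. We study the converse. If the dimension is at most three and the delay-free right-hand side is continuously differentiable away from the origin, then global asymptotic stability for one positive delay implies asymptotic stability for zero delay. Neither restriction can be dropped. We construct a planar Lipschitz system and a polynomial system of dimension four that are globally asymptotically stable for every positive delay, although without delay they have solutions escaping to infinity in finite time. The sharp dimensions for local stability are also found. The main tool is an instability theorem that needs no Lyapunov function. It holds in any dimension if the delay-free right-hand side has a locally Hölder derivative away from the origin.

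## I. Introduction

Homogeneous systems serve as first approximations at equilibria where the linear part gives no information. A time delay system

$$\dot x(t)=f(x(t),x(t-h)),\qquad x(t)\in\mathbb R^n,\quad h>0,\tag{1}$$

with a weighted homogeneous right-hand side of degree $\mu>0$ is usually analysed through the delay-free system

$$\dot x=F(x),\qquad F(x)=f(x,x).\tag{2}$$

If (2) is asymptotically stable, it has a homogeneous Lyapunov function [1]. With this function, local asymptotic stability of (1) for all delays was proved by the Razumikhin method [2], [3] and by Lyapunov-Krasovskii functionals [4], [5]. Portilla, Alexandrova and Mondié [6] computed explicit constants in the estimate

$$\|x(t,\varphi)\|_r\le\frac{c_1\|\varphi\|_{\mathscr H}}{(1+c_2\|\varphi\|_{\mathscr H}^{\mu}\,t)^{1/\mu}},\qquad t\ge0,\quad \|\varphi\|_{\mathscr H}<\Delta .\tag{3}$$

They assume that (2) is asymptotically stable, and that $f$ is continuously differentiable in its first argument but only locally Lipschitz in the second.

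Is the assumption on (2) necessary? For a linear system that is asymptotically stable for all $h>0$, it is. Indeed, a characteristic root in the open right half-plane persists for small delays, and a root $\mathrm i\omega$ remains a root whenever $\omega h\in2\pi\mathbb Z$. For homogeneous systems of nonzero degree, global asymptotic stability for one positive delay implies the same for all positive delays [7], but the scaling behind this fact does not reach $h=0$. The equivalence with the delay-free case is known for homogeneous cooperative systems [8]. The instability result of [4] starts again from a Lyapunov function of (2). To our knowledge, the general question has not been addressed.

We show that the answer depends on dimension and smoothness, and we find the exact thresholds. If $F$ is of class $C^1$ away from the origin, global asymptotic stability of (1) forces asymptotic stability of (2) for $n\le3$, and not for any $n\ge4$. Under the regularity assumptions of [6], the implication holds only for $n=1$. In both counterexamples, system (2) has solutions with finite escape time. Thus an arbitrarily small delay turns a system with blow-up into a globally stable one.

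Several ingredients are borrowed. The reduction of (2) to a flow on the sphere is classical; see [9] for $n=3$ and [10] for growth exponents. Instability is derived from invariant rays of the homogeneous part in [11], and, for $C^{1+\beta}$ maps, from invariant measures with a positive transverse exponent in [12]. Our instability theorem carries the latter idea to (1) by a Lyapunov-Perron argument. The stabilizing terms in our examples vanish when $x(t)=x(t-h)$, as in Pyragas' delayed feedback [13].

Section II collects auxiliary facts. Section III contains the necessary conditions, and Section IV a stabilization result. The counterexamples and the resulting dimension bounds are given in Section V.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $S$ is the unit sphere of $\mathbb R^n$, and $\|\cdot\|_r$ is the homogeneous norm defined below. The solution with a continuous initial function $\varphi$ is $x(t,\varphi)$, and $\|\varphi\|_{\mathscr H}=\max_{[-h,0]}\|\varphi(\cdot)\|_r$. A system is *AS* if its trivial solution is asymptotically stable. It is *GAS* if, in addition, every solution exists for all $t\ge0$ and tends to zero. The letter $C$ denotes positive constants that may change from line to line.

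## II. Preliminaries

Given weights $r_1,\dots,r_n>0$, let $R=\operatorname{diag}(r_i)$ and $\delta_\varepsilon=\operatorname{diag}(\varepsilon^{r_i})$ for $\varepsilon>0$. The dilation $\delta_\varepsilon$ is *standard* if all weights equal one. The following is assumed throughout.

**Assumption 1.** *The function $f$ is locally Lipschitz on $\mathbb R^{2n}$, and there is $\mu>0$ such that $f(\delta_\varepsilon x,\delta_\varepsilon y)=\varepsilon^\mu\delta_\varepsilon f(x,y)$ for all $x,y$ and $\varepsilon>0$.*

If $x(t)$ solves (1), then

$$\delta_\varepsilon x(\varepsilon^\mu t)\ \text{ solves (1) with the delay }\varepsilon^{-\mu}h.\tag{4}$$

Hence the stability properties of (1) are the same for all $h>0$, as noted in [7]. The same transformation maps solutions of (2) to solutions of (2).

Every $x\ne0$ is uniquely written as $x=\delta_\rho\theta$ with $\rho>0$ and $\theta\in S$. We put $\|x\|_r=\rho$ and $\|0\|_r=0$. This homogeneous norm is equivalent to those of [6]. Define

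$$a(\theta)=\frac{\theta^TF(\theta)}{\theta^TR\theta},\qquad g(\theta)=F(\theta)-a(\theta)R\theta .$$

The field $g$ is tangent to $S$. In the time $\tau$ given by $d\tau=\rho^\mu dt$, system (2) reads

$$\theta'=g(\theta),\qquad \rho'=a(\theta)\rho .\tag{5}$$

Let $\Phi_\tau$ be the flow of $g$, and let $A(\tau,\theta)=\int_0^\tau a(\Phi_\sigma\theta)\,d\sigma$, so that $\rho(\tau)=\rho(0)e^{A(\tau,\theta(0))}$. The *growth exponent* of (2) is

$$\lambda=\max_\nu\int_Sa\,d\nu ,$$

where $\nu$ ranges over the $\Phi$-invariant probability measures. These form a compact convex set, so the maximum is attained at an ergodic measure. The next lemma is standard.

**Lemma 1.** *(i) We have $\limsup_{\tau\to+\infty}\tau^{-1}\max_\theta A(\tau,\theta)\le\lambda$. If $\lambda<0$, then (2) is AS.*

*(ii) If $n\le3$, then $\Phi$ has an equilibrium or a periodic orbit on which the mean value of $a$ equals $\lambda$.*

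*Proof.* Weak limits of time averages over orbit segments of growing length are invariant measures, which gives the inequality. If $\lambda<0$, then $A(\tau,\theta)\le C+\lambda\tau/2$ for $\tau\ge0$, and (2) is AS.

For an ergodic maximizing measure, almost every point is recurrent and has time average of $a$ equal to $\lambda$. On a sphere of dimension at most two, a recurrent point of a flow is fixed or periodic, by the Poincaré-Bendixson theorem. ∎

Stability will be proved by the following compactness argument.

**Lemma 2.** *If there is $\varepsilon_0>0$ such that $x\equiv0$ is the only solution of (1) on $(-\infty,0]$ with $\sup\|x\|\le\varepsilon_0$, then (1) is AS. If this holds for every $\varepsilon_0$, and all solutions exist and are bounded for $t\ge0$, then (1) is GAS.*

*Proof.* Suppose that (1) is unstable. Then there are $\varepsilon\in(0,\varepsilon_0]$, initial functions $\varphi_k\to0$, and first instants $t_k$ with $\|x(t_k,\varphi_k)\|=\varepsilon$. By continuous dependence, $t_k\to\infty$. The shifts $x(t_k+\cdot,\varphi_k)$ are bounded and equi-Lipschitz on $[-t_k,0]$. A subsequence converges locally uniformly to a solution on $(-\infty,0]$ with $\|x(t)\|\le\|x(0)\|=\varepsilon$, a contradiction.

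The same passage to the limit shows that a solution bounded by $\varepsilon_0$ for $t\ge0$ tends to zero. Both claims follow. ∎

For estimate (3), as opposed to stability itself, the converse is easy.

**Lemma 3.** *If (3) holds for some $h,\Delta,c_1,c_2>0$, then (2) is AS.*

*Proof.* Fix $x_0$ and take the constant initial function $\varphi=\delta_\varepsilon x_0$ with small $\varepsilon$. By (4), the function $\delta_{1/\varepsilon}x(\varepsilon^{-\mu}t,\varphi)$ solves (1) with delay $\varepsilon^\mu h$ and initial function $x_0$. Its homogeneous norm is at most $c_1\|x_0\|_r(1+c_2\|x_0\|_r^\mu t)^{-1/\mu}$. As $\varepsilon\to0$, these functions converge to the solution of (2) through $x_0$, which therefore obeys the same bound. ∎

## III. Necessary Conditions

### A. An Instability Theorem

**Theorem 1.** *Let $\lambda>0$ and $F\in C^1(\mathbb R^n\setminus\{0\})$. Assume that either*

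*(a) $n\le3$, or*

*(b) $\partial F/\partial x$ is locally Hölder continuous on $\mathbb R^n\setminus\{0\}$ with an exponent $\beta>0$.*

*Then, for every $h>0$, system (1) has a nontrivial solution that tends to zero as $t\to-\infty$. In particular, its trivial solution is unstable.*

*Proof.* **Step 1: a reference trajectory.** Put $B(\theta)=\frac{\partial F}{\partial x}(\theta)-a(\theta)R$. For $\theta_0\in S$, write $\theta(\tau)=\Phi_\tau\theta_0$ and consider

$$v'=B(\theta(\tau))v .\tag{6}$$

A fundamental matrix $Y$ of (6) and a projector $P$ define the Green function

$$G(\tau,\sigma)=\begin{cases}Y(\tau)PY^{-1}(\sigma),&\sigma<\tau,\\ Y(\tau)(P-\mathrm{Id})Y^{-1}(\sigma),&\sigma>\tau.\end{cases}$$

We choose $\theta_0$, $Y$, $P$ and numbers $\kappa\in(0,\mu\lambda)$, $b>0$ such that $A(\tau,\theta_0)/\tau\to\lambda$ as $\tau\to-\infty$, and

$$\|G(\tau,\sigma)\|\le C_\eta\,e^{\kappa(\tau-\sigma)-b|\tau-\sigma|+\eta(|\tau|+|\sigma|)},\qquad\tau,\sigma\le0 .\tag{7}$$

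Here $\eta=0$ in case (a), and $\eta>0$ is arbitrary in case (b).

In case (a), take $\theta_0$ on the orbit from Lemma 1(ii). Then (6) has constant or periodic coefficients. Choose $\kappa$ different from the real parts of its Floquet exponents, and let $P$ project onto the exponents with real part below $\kappa$. Floquet's theorem gives (7).

In case (b), take an ergodic maximizing measure. By Birkhoff's theorem and the two-sided Oseledets theorem [14], the following holds for almost every $\theta_0$. As $\tau\to-\infty$, we have $A(\tau,\theta_0)/\tau\to\lambda$, and (6) has a fundamental matrix with columns $Y_i$ such that

$$\tau^{-1}\ln\|Y_i(\tau)\|\to\chi_i,\qquad \tau^{-1}\ln|\det Y(\tau)|\to\textstyle\sum_i\chi_i$$

for some real $\chi_i$. By Cramer's rule and Hadamard's inequality, the $i$-th row of $Y^{-1}(\sigma)$ has norm at most $C_\eta e^{-\chi_i\sigma+\eta|\sigma|}$. Choose $\kappa$ different from all $\chi_i$, and let $P$ project onto the coordinates with $\chi_i<\kappa$. Then (7) holds with $b=\min_i|\chi_i-\kappa|$. Fix $\eta<b$ so small that $(1+\beta)(\kappa-2\eta)>\kappa$.

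In both cases put $\kappa_0=\kappa-2\eta>0$. Since $|\sigma|\le|\tau|+|\tau-\sigma|$, bound (7) yields

$$\int_{-\infty}^0\|G(\tau,\sigma)\|e^{\kappa\sigma}d\sigma\le C_0e^{\kappa_0\tau},\qquad\tau\le0 .\tag{8}$$

**Step 2: a change of variables.** Let $\bar\rho(\tau)=e^{A(\tau,\theta_0)}$. As $\kappa<\mu\lambda$, we have $\bar\rho^{\mu}(\tau)\le Ce^{\kappa\tau}$ for $\tau\le0$. Hence $t(\tau)=\int_0^\tau\bar\rho^{-\mu}d\sigma$ maps $(-\infty,0]$ onto itself. Define $\tau_h<\tau$ by $t(\tau_h)=t(\tau)-h$, and put $\gamma(\tau)=\bar\rho(\tau_h)/\bar\rho(\tau)$. Since $\tau-\tau_h\le h\sup_{\sigma\le\tau}\bar\rho^\mu(\sigma)$ and $a$ is bounded,

$$\tau-\tau_h\le Ce^{\kappa\tau},\qquad|\ln\gamma(\tau)|\le Ce^{\kappa\tau}.\tag{9}$$

Substitute $x(t(\tau))=\delta_{\bar\rho(\tau)}z(\tau)$ with $z=\theta(\tau)+v$. By homogeneity, (1) becomes

$$v'=B(\theta(\tau))v+N[v]+E[v],\tag{10}$$

where

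$$\begin{aligned}N[v]&=F(\theta+v)-F(\theta)-\tfrac{\partial F}{\partial x}(\theta)v,\\ E[v]&=f\big(z(\tau),\delta_{\gamma(\tau)}z(\tau_h)\big)-f\big(z(\tau),z(\tau)\big).\end{aligned}$$

**Step 3: a fixed point.** Let $v$ be 1-Lipschitz with $\|v\|\le1/2$ on an interval $(-\infty,-T]$, $T\ge0$. By (9) and the Lipschitz property of $f$, we have $\|E[v](\tau)\|\le C_1e^{\kappa\tau}$, where $C_1$ depends neither on $v$ nor on $T$.

Put $M=C_0(C_1+1)$. Let $\mathcal K$ be the set of 1-Lipschitz functions on $(-\infty,-T]$ with $\|v(\tau)\|\le Me^{\kappa_0\tau}$. It is convex and compact for locally uniform convergence. For large $T$, all $v\in\mathcal K$ satisfy $\|v\|\le1/2$ and

$$\|N[v](\tau)\|\le e^{\kappa\tau}.$$

In case (a) this holds because $N=o(\|v\|)$ uniformly on $S$ and $\kappa_0=\kappa$. In case (b) it holds because $\|N\|\le C\|v\|^{1+\beta}$ and $(1+\beta)\kappa_0>\kappa$. Define

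$$(\mathcal Tv)(\tau)=\int_{-\infty}^{-T}G(\tau,\sigma)\big(N[v]+E[v]\big)(\sigma)\,d\sigma .$$

By (8), $\|(\mathcal Tv)(\tau)\|\le Me^{\kappa_0\tau}$. The derivative $(\mathcal Tv)'=B\,\mathcal Tv+N+E$ has norm at most one if $T$ is large. Thus $\mathcal T$ maps $\mathcal K$ into itself, and it is continuous by dominated convergence.

The Schauder-Tychonoff theorem provides a fixed point, which solves (10). Since $1/2\le\|z\|\le3/2$ and $\bar\rho\to0$, the corresponding solution of (1) is nonzero and tends to zero as $t\to-\infty$. ∎

**Remark.** The condition $\lambda>0$ holds in each of the following situations.

- There is a growing invariant ray, that is, $g(\theta_0)=0$ and $a(\theta_0)>0$.
- A $C^1$ homogeneous function $V$ of positive degree takes a negative value and has a negative definite derivative along (2). Then $|V|$ grows exponentially in $\tau$ along some solution, and Lemma 1(i) applies.
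- A solution of (2) escapes at a time $t_*$ with $(t_*-t)\rho^\mu\le K$. Then $t_*-t\le Ce^{-\tau/K}$. Since $t_*-t\ge\int_\tau^{\tau+1}\rho^{-\mu}d\sigma\ge\rho^{-\mu}(\tau)/C$, we get $\lambda\ge1/(\mu K)$.

So, under the smoothness assumptions of Theorem 1, a blow-up at the self-similar rate $(t_*-t)^{-1/\mu}$ excludes stability for every delay.

### B. The Converse in Low Dimensions

**Theorem 2.** *Let $F\in C^1(\mathbb R^n\setminus\{0\})$, which is automatic for $n=1$, and let $h>0$.*

*(i) If $n\le3$ and (1) is GAS, then (2) is AS.*

*(ii) If $n=2$ and (1) is AS, then (2) is Lyapunov stable.*

*(iii) If $n=1$ and (1) is AS, then (2) is AS.*

*Proof.* For $n=1$, homogeneity gives $F(x)=F(\pm1)|x|^{1+\mu/r_1}$ for $\pm x>0$, which explains the first claim.

In all three cases $\lambda\le0$ by Theorem 1. If $\lambda<0$, Lemma 1(i) ends the proof. Let $\lambda=0$, and take a point $\theta_0$ on the orbit from Lemma 1(ii).

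If $\theta_0$ were an equilibrium of $\Phi$, then $g(\theta_0)=0$ and $a(\theta_0)=0$. All points $\delta_\varepsilon\theta_0$ would be equilibria of (1), contrary to asymptotic stability. Hence the orbit is periodic and nonconstant. This is impossible for $n=1$, which proves (iii).

As $a$ has zero mean on this orbit, the solution of (2) through $\theta_0$ is periodic. For $n=2$, its dilations fill the punctured plane, which proves (ii).

One of these dilations has period $h$. It satisfies $x(t-h)=x(t)$, so it also solves (1). This contradicts global attractivity and proves (i). ∎

**Corollary 1.** *Let $n\le3$, let $F\in C^1(\mathbb R^n\setminus\{0\})$, and let $f$ be continuously differentiable in its first argument. If (1) is GAS, then (3) holds on some ball, and every solution satisfies $\|x(t)\|_r=O(t^{-1/\mu})$.*

*Proof.* By Theorem 2, the hypotheses of [6, Theorem 3] hold, and that theorem gives (3). Every solution eventually enters the ball. ∎

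## IV. Stabilization by Delayed Damping

Let $F$ be locally Lipschitz with $F(\delta_\varepsilon x)=\varepsilon^\mu\delta_\varepsilon F(x)$. Let $D(x,y)\ge0$ be locally Lipschitz with $D(\delta_\varepsilon x,\delta_\varepsilon y)=\varepsilon^\mu D(x,y)$. Assume that $D(x,x)=0$, and that $D(x,y)>0$ whenever $x\ne0$ and $y\ne x$. The system

$$\dot x(t)=F(x(t))-D(x(t),x(t-h))\,Rx(t)\tag{11}$$

satisfies Assumption 1, and its delay-free system is $\dot x=F(x)$.

**Theorem 3.** *Assume that (2) has no nonzero equilibrium and no nontrivial solution tending to zero as $t\to-\infty$. Then (11) is AS for every $h>0$. If, moreover, (2) has no nontrivial periodic solution, and all solutions of (11) exist and are bounded for $t\ge0$, then (11) is GAS.*

*Proof.* Let $x$ be a nontrivial solution of (11) on $(-\infty,0]$ with $\|x\|\le\varepsilon$. We claim that (2) has a nontrivial $h$-periodic solution bounded by $\varepsilon$.

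Since $\|\dot x\|\le C\|x\|$, the solution never vanishes. In polar coordinates,

$$\dot\theta=\rho^\mu g(\theta),\qquad\dot\rho=\rho\,(\rho^\mu a(\theta)-D).$$

With $\tau(t)=\int_0^t\rho^\mu$ and $I(t)=\int_t^0D$, we obtain

$$\rho(t)e^{-I(t)}=\rho(0)e^{A(\tau(t),\theta(0))}.$$

If the left-hand side tended to zero as $t\to-\infty$, then $\tau(t)\to-\infty$, and the solution of (2) through $x(0)$ would tend to zero in backward time. This is excluded. Hence $I(-\infty)<\infty$, and $\|x(t_k)\|$ stays away from zero along some sequence $t_k\to-\infty$.

A subsequence of the shifts $x(t_k+\cdot)$ converges to a solution $\xi$ on $\mathbb R$ with $\xi(0)\neq0$ and $D(\xi(t),\xi(t-h))\equiv0$. Thus $\xi$ solves (2), never vanishes, and is $h$-periodic. This proves the claim, and Lemma 2 gives the global statement.

For the local statement, it remains to exclude nontrivial $h$-periodic solutions of (2) tending uniformly to zero. In the time $\tau$, their periods $\tau_k=\int_0^h\rho^\mu dt$ would tend to zero. By (5), both $a$ and $g$ have zero mean over such a period. In the limit we get $\theta_*\in S$ with $a(\theta_*)=0$ and $g(\theta_*)=0$. Then $F(\theta_*)=0$, which is excluded. ∎

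For instance, the planar polynomial system

$$\dot z(t)=\big(\mathrm i|z(t)|^2-|z(t)-z(t-h)|^2\big)z(t),\qquad z\in\mathbb C,\tag{12}$$

is AS for every $h>0$, while its delay-free system is a centre.

## V. Globally Stable Systems with Delay-Free Blow-Up

### A. A Planar Lipschitz System

Write $y(t)=x(t-h)$ and consider

$$\begin{aligned}\dot x_1&=(y_1^2-c)\,x_1,\\ \dot x_2&=2(y_1^2-c)\,x_2+c\,x_1^2,\end{aligned}\qquad c=L|y_2|+(x_1-y_1)^2 .\tag{13}$$

The right-hand side is homogeneous of degree $\mu=2$ with weights $(1,2)$. It is polynomial in $x$ and locally Lipschitz in $y$, so it meets the regularity assumptions of [6].

**Theorem 4.** *If $L>4$, then (13) is GAS for every $h>0$. For $h=0$ it has the solution $x(t)=((1-2t)^{-1/2},0)$, and $\lambda\ge1$.*

*Proof.* For $h=0$, the axis $x_2=0$ is invariant and carries the equation $\dot x_1=x_1^3$. This gives the last statement.

Let $h>0$. On the interval where the equation holds, $x_1$ is either identically zero or nowhere zero. In the latter case we may assume $x_1>0$, by symmetry. The functions

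$$u=x_2/x_1^2,\qquad m=x_1e^{u},\qquad X(t)=\int_{t-h}^tx_1(\sigma)\,d\sigma$$

then satisfy

$$\dot u=c\ge0,\qquad\dot m=y_1^2\,m,\qquad\dot X^2\le c .\tag{14}$$

Also, at any instant where $x_1^2\le|x_2|$ and $y_1^2\le|y_2|$,

$$x_2\dot x_2\le(2y_1^2-c)\,x_2^2\le-(L-2)|y_2|\,x_2^2 .\tag{15}$$

We verify the two conditions of Lemma 2.

**Step 1: all solutions are bounded for $t\ge0$.** We have $x_1\dot x_1\le y_1^2x_1^2$, and the second equation is linear in $x_2$. By the method of steps, solutions exist for all $t\ge0$.

If $x_1(0)=0$ or $u\to+\infty$, then $x_1^2\le|x_2|$ for large $t$, and (15) shows that the solution is bounded.

Otherwise $u$ is bounded. Then $\int_0^\infty c<\infty$, and $x_1/m$ lies between two positive constants. Since $m$ is nondecreasing, $y_1^2$ is bounded below by a positive constant for $t\ge h$. Hence $m$, $x_1$ and $X$ grow at least exponentially. But $\dot X$ is square integrable by (14), so $X=O(\sqrt t)$. This case is therefore impossible.

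**Step 2: there is no nontrivial bounded solution on $(-\infty,0]$.** Suppose that $x$ is one. All limits in this step are taken as $t\to-\infty$.

If $x_1\equiv0$ or $u\to-\infty$, then $x_1^2\le|x_2|$ near $-\infty$. By (15), $|x_2|$ is nonincreasing there. Its limit is finite, and it is positive because $x$ is nontrivial. Then (15) bounds $x_2\dot x_2$ above by a negative constant near $-\infty$, which contradicts boundedness.

Hence $x_1>0$ and $u$ has a finite limit $u_-$, so that $\int_{-\infty}^0c<\infty$. The increasing function $m$ tends to zero, since otherwise $\dot m$ would stay above a positive constant. It follows that $x_1\to0$, $\dot m/m\to0$ and $m(t-h)/m(t)\to1$. Therefore

$$\frac{d}{dt}m^{-2}=-\frac{2y_1^2}{m^2}\to-2e^{-2u_-},\qquad\text{and so}\qquad x_1^2(t)\sim\frac1{2|t|}.$$

The function $c\ge Ly_1^2|u(t-h)|$ is integrable, which forces $u_-=0$. Thus $u(t)=\int_{-\infty}^tc\ge0$.

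Next, $X(t)\sim h(2|t|)^{-1/2}$. By (14) and the Cauchy-Schwarz inequality,

$$u(t)\ge\int_{2t}^t\dot X^2\,d\sigma\ge\frac{(X(t)-X(2t))^2}{|t|}.$$

Consequently $\liminf t^2u(t)>0$.

Fix $L_0\in(4,L)$. Choose $T$ so large that

- $\ell=\inf_{t\le-T}t^2u(t)>0$;
- $Lx_1^2(t)\ge L_0/(2|t|)$ for $t\le-T$;
- $L_0T^2>4(T+h)^2$.

For $t\le-T$ we get

$$u(t)\ge L\int_{-\infty}^{t-h}x_1^2u\,d\sigma\ge\frac{L_0\ell}{2}\int_{-\infty}^{t-h}\frac{d\sigma}{|\sigma|^3}=\frac{L_0\ell}{4(|t|+h)^2}.$$

Multiplying by $t^2$ and taking the infimum gives

$$\ell\ge\frac{L_0T^2}{4(T+h)^2}\,\ell>\ell,$$

a contradiction. ∎

Thus Theorems 1 and 2 both fail for Lipschitz $F$, already in the plane. The only nonsmooth term in (13) is $|y_2|$.

### B. A Polynomial System of Dimension Four

For $z=(z_1,z_2)\in\mathbb C^2=\mathbb R^4$, put

$$p=|z_1|^2+|z_2|^2,\qquad s=|z_1|^2-|z_2|^2,\qquad D=p(t)\,\|z(t)-z(t-h)\|^2 .$$

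Given $\omega\in\mathbb R$, consider

$$\begin{aligned}\dot z_1&=(\mathrm ip^2+sp-2s^2-D)\,z_1,\\ \dot z_2&=(\mathrm i\omega p^2+sp-D)\,z_2 .\end{aligned}\tag{16}$$

This is a polynomial system of the form (11), with standard dilation and $\mu=4$. Direct differentiation gives

$$\dot s=-2(s^2+D)s,\qquad\dot p=2s(p^2-sp-s^2)-2Dp .\tag{17}$$

The sign of $s$ is preserved. If $s>0$, the ratio $U=p/s\ge1$ satisfies

$$\dot U=2(p^2-s^2).\tag{18}$$

**Lemma 4.** *For all $\omega\in\mathbb R$ and $h>0$, every solution of (16) exists and is bounded for $t\ge0$.*

*Proof.* If $s(0)\le0$, then $\dot p\le0$ by (17). Let $s(0)>0$. Then

$$\dot p\le2p^2\big(s(0)-\|z(t)-z(t-h)\|^2\big).$$

So $\|z\|$ decreases whenever it exceeds $\|z(t-h)\|+\sqrt{s(0)}$. By the method of steps, the solution exists for all $t\ge0$.

Put

$$w=p^2=s^2U^2,\qquad I(t)=\int_0^tD,\qquad q(t)=\int_{t-h}^tw\quad(t\ge h).$$

By (17), $s$ decreases and $s(t)\le s(0)e^{-2I(t)}$. By (18), $0\le\dot U\le2w$. Hence, for $0\le t'\le t$,

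$$\frac{w(t)}{w(t')}\le\frac{U^2(t)}{U^2(t')},\qquad0\le U(t)-U(t')\le2\int_{t'}^tw .\tag{19}$$

For $t'\in[t-h,t]$ this gives $w(t)\le w(t')(1+2q(t))^2$. Integrating over $t'$ yields $hw\le q(1+2q)^2$. It is thus enough to prove that $q$ is bounded.

Note that $\dot q=w(t)-w(t-h)\le w(t)$. By (19), we also have

$$\dot q\le w(t)\Big(1-\frac{U^2(t-h)}{U^2(t)}\Big)\le\frac{4wq}{U}.\tag{20}$$

Suppose that $q$ is unbounded. Fix an integer $k_0$ with $2\pi k_0>q(h)$. For $k\ge k_0$, let $t_k$ be the first instant at which $q=q_k:=2\pi k+3\pi/2$. Let $t_k'$ be the last instant before $t_k$ at which $q=q_k-\pi$. The intervals $[t'_k,t_k]$ are disjoint, and $\cos q\le0$ on each of them.

By (16), $q(t)$ is the increment of $\arg z_1$ over $[t-h,t]$. On these intervals we therefore have

$$|z_1(t)-z_1(t-h)|^2\ge|z_1(t)|^2\ge p/2,\qquad\text{so that}\qquad D\ge w/2 .$$

Put $\ell_k=\int_{t_k'}^{t_k}w$ and $I_k=I(t_k)$. The last inequality and the two bounds for $\dot q$ give

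$$I_k\ge\frac12\sum_{j=k_0}^k\ell_j,\qquad\pi\le\ell_k,\qquad\pi\le\frac{4q_k\ell_k}{U(t_k')}.$$

The first two inequalities imply $I_k\to\infty$, $q_k\le CI_k$ and $\ell_k\le2I_k$. The third, together with (19), implies

$$U(t_k)\le U(t_k')+2\ell_k\le(4q_k/\pi+2)\,\ell_k\le CI_k^2 .$$

Since $t_k$ is a first hitting time, $\dot q(t_k)\ge0$. Hence

$$w(t_k-h)\le w(t_k)\le s^2(0)\,e^{-4I_k}U^2(t_k).$$

By (19), $w\le w(t_k-h)\,U^2(t_k)$ on $[t_k-h,t_k]$. Therefore

$$q_k\le h\,s^2(0)\,e^{-4I_k}U^4(t_k)\le Ce^{-4I_k}I_k^8\to0 ,$$

which contradicts $q_k\to\infty$. ∎

**Theorem 5.** *For every $h>0$, system (16) is AS. It is GAS if and only if $\omega$ is irrational. For $h=0$, every solution with $0<|z_2(0)|<|z_1(0)|$ escapes to infinity in finite time.*

*Proof.* Consider first $h=0$, so that $D=0$. If $0<|z_2(0)|<|z_1(0)|$, then

$$s^2(t)=\frac{s^2(0)}{1+4s^2(0)t},\qquad \dot U=2s^2(U^2-1),\qquad U(0)>1 .$$

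Since $\int_0^\infty s^2=\infty$, the function $U$ escapes in finite time, and so does $p=sU$.

Along any delay-free solution, $|s|$ strictly decreases unless $s\equiv0$. So a solution that is constant, is periodic, or tends to zero as $t\to-\infty$ must have $s\equiv0$. A nontrivial solution with $s\equiv0$ has constant $p>0$ and the form

$$z(t)=\big(z_1(0)e^{\mathrm ip^2t},\,z_2(0)e^{\mathrm i\omega p^2t}\big),\qquad|z_1(0)|=|z_2(0)|>0 .$$

It is not constant and does not tend to zero. It is periodic exactly when $\omega$ is rational.

By Theorem 3 and Lemma 4, system (16) is AS for all $\omega$ and GAS for irrational $\omega$. For rational $\omega$, a suitable value of $p$ gives an $h$-periodic solution of the delay-free system. It also solves (16), so (16) is not GAS. ∎

**Remark.** By Lemma 1 and Theorem 1, system (16) has $\lambda=0$. Its stability is therefore destroyed by adding $\varepsilon p^2z$ with any $\varepsilon>0$. By Lemma 3, neither (13) nor (16) admits an estimate of the form (3) on any ball.

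### C. Sharp Dimensions

The preceding results combine into the main theorem.

**Theorem 6.** *Each implication below holds for all $n$-dimensional systems of the indicated class if and only if $n$ is as shown.*

| Implication, for $h>0$ | Assumption 1 | Assumption 1 and $F\in C^1(\mathbb R^n\setminus\{0\})$ |
|---|---|---|
| (1) is GAS $\Rightarrow$ (2) is AS | $n=1$ | $n\le3$ |
| (1) is AS $\Rightarrow$ (2) is Lyapunov stable | $n=1$ | $n\le2$ |
| (1) is AS $\Rightarrow$ (2) is AS | $n=1$ | $n=1$ |

*The middle column is unchanged if $f$ is required to be continuously differentiable in its first argument. The last column is unchanged if $f$ is required to be polynomial and the dilation standard.*

*Proof.* The positive statements are Theorem 2. System (13) refutes all three implications in the middle column for $n=2$. For the last column, the counterexamples are as follows.

- First row, $n=4$: system (16) with irrational $\omega$.
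- Second row, $n=3$: system (16) with $\omega=0$, restricted to the invariant subspace $\operatorname{Im}z_2=0$.
- Third row, $n=2$: system (12).

In higher dimensions, append decoupled equations $\dot x_j=-x_j^{\mu+1}$ with weight one. This works because $\mu$ is even in all the examples. ∎

## VI. Conclusion

For weighted homogeneous systems of positive degree, asymptotic stability of the delay-free system is always necessary for estimate (3). For global asymptotic stability, it is necessary exactly up to dimension three when $F$ is of class $C^1$ away from the origin, and only in dimension one when $f$ is merely Lipschitz. We do not know whether Theorem 1 remains true for $n\ge4$ without the Hölder condition.
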